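# When does the two-component normal mixture estimator dominate the direct estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakraborty, Datta and Mandal protect the Fay-Herriot model against outliers by drawing the random effects from two normal components, with prior $A_1^{-\alpha_1}A_2^{-\alpha_2}$ on the ordered variances. We ask when the resulting estimator improves on the direct estimator for every value of the small area means. We allow covariates, unequal sampling variances and weighted squared error loss. The answer depends on an explicit index $d\ge0$ of imbalance. When the residual degrees of freedom $n$ are large relative to $1+d$, the estimator is minimax if $\alpha_1\le -d/2$. For every $n\ge6$, it is not minimax if $\alpha_1>-(1-6/n)d/2$. Thus the prior used in the original data analysis is not minimax for any such design. Slightly unequal variances can defeat every fixed prior in the class as the number of areas grows, while the Bayesian Fay-Herriot estimator remains minimax. We also show that the estimator is admissible among regression-equivariant estimators exactly when $\alpha_1+\alpha_2\ge1$. These results identify priors that give admissibility, minimaxity and rejection of outliers together.

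## 1 Introduction

In the model of Fay and Herriot (1979), direct estimates of $m$ small area means are shrunk toward a regression fit. With equal sampling variances, the usual hierarchical Bayes (HB) version has smaller total mean squared error than the direct estimates whatever the true means are. This guarantee, minimaxity, does not require the linking model to be correct. Morris and Lysy (2012) review the theory.

A single outlying area can remove almost all of the gain. Stein (1981) proposed a truncated estimator that avoids this and is still minimax, and Dey and Berger (1983) studied it further. It is not smooth, so it is neither generalized Bayes nor admissible. Angers and Berger (1991) and Datta and Lahiri (1995) obtained Bayesian remedies from heavy-tailed random effects. Chakraborty, Datta and Mandal (2015), henceforth CDM, used two normal components with unknown variances. They proved posterior propriety for a two-parameter class of priors, and reported that the choice within the class made little difference in their application.

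Since the mixture is meant for cases where the normal linking model is in doubt, it is natural to ask whether it keeps the guarantee that needs no linking model. The available theory does not answer this. Berger and Robert (1990) and Fourdrinier et al. (1998) prove minimaxity for mixtures over one variance, and Berger and Strawderman (1996) treat admissibility in the normal hierarchy. George (1986) obtains minimax rules by mixing superharmonic marginals, and Bhagwat et al. (2026) construct proper Bayes minimax rules with several shrinkage targets. The CDM marginal is a sum of $2^m$ terms, which in general are neither spherically symmetric nor superharmonic.

We find the threshold for minimaxity in the CDM class, up to a factor $1-6/n$, and the exact threshold for admissibility. The obstruction to minimaxity comes from a pair of outliers of very different sizes.

Section 2 gives the model and the main theorems. Section 3 checks that the minimax priors still reject outliers. Section 4 compares the mixture with the Fay-Herriot estimator, and Section 5 discusses what remains open. All proofs are in the Appendix.

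## 2 Risk under the two-component normal mixture model

The CDM model is
$$
y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\mid\beta,\delta_i,A_1,A_2\sim N(x_i^T\beta,A_{1+\delta_i}),\qquad i=1,\dots,m,
$$
independently over areas. The $D_i>0$ are known. Given $p$, the labels $\delta_i\in\{0,1\}$ are independent with $P(\delta_i=0\mid p)=p$. The $m\times r$ matrix $X$ with rows $x_i^T$ has rank $r\ge0$. The priors on $\beta$ and $p$ are uniform, and the variances have prior density
$$
A_1^{-\alpha_1}A_2^{-\alpha_2}\,I(0<A_1<A_2).\tag{2.1}
$$
Put $n=m-r$ and $a=2-\alpha_1-\alpha_2$. Throughout we assume the propriety conditions of CDM, namely $\alpha_1<1<\alpha_2$ and $0<a<n/2$. Let $\hat\theta=E(\theta\mid y)$.

We evaluate $\hat\theta$ at fixed $\theta$ under the loss $\sum_i l_i(\hat\theta_i-\theta_i)^2$, where $l_i>0$. The direct estimator $y$ is minimax and has constant risk. Hence $\hat\theta$ is minimax exactly when its risk never exceeds that of $y$.

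Let $D=\mathrm{diag}(D_i)$, and let $K$ be an $m\times n$ matrix with $K^TK=I$ and $K^TX=0$. Define
$$
W=K^T\mathrm{diag}(l_iD_i^2)K,\qquad d=n-\frac{\operatorname{tr}W}{\lambda_{\max}(W)}.
$$
The ratio $\operatorname{tr}W/\lambda_{\max}(W)$ is an effective dimension of the kind used by Bock (1975). Without covariates and with $l_i=1$,
$$
d=\sum_i\Big(1-\frac{D_i^2}{\max_jD_j^2}\Big).
$$
We have $d=0$ in the *balanced case*, where the $D_i$ are equal and the $l_i$ are equal. We also have $d=0$ for arbitrary variances if $l_i=D_i^{-2}$. Finally, fix bounds
$$
\rho\ge\frac{\max_i D_i}{\min_i D_i},\qquad 0<\omega\le\frac{\min_i l_iD_i^2}{\max_i l_iD_i^2}.
$$

**Theorem 2.1.**

*(a) If $n\ge6$ and $\alpha_1>-(1-6/n)\,d/2$, then $\hat\theta$ is not minimax.*

*(b) There is a constant $C_0=C_0(a,\rho,\omega)$ such that, if $\alpha_1\le-d/2$ and $n\ge C_0(1+d)$, then $\hat\theta$ has strictly smaller risk than $y$ at every $\theta$. In the balanced case, the condition on $n$ may be replaced by $n\ge160+12\log(1/a)$.*

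*(c) If $\alpha_1+\alpha_2\le-d/2$, the conclusion of (b) holds with no further condition on $n$.*

When $d=0$ and $n$ is large, the answer is exact: $\hat\theta$ is minimax if and only if $\alpha_1\le0$. CDM used $(\alpha_1,\alpha_2)=(0.3,1.3)$. By (a), this choice is not minimax for any covariates, variances or loss weights with $n\ge6$. The nearby choice $(0,1.3)$ is minimax in the balanced case for all $n\ge165$.

The reason for (a) can be described informally. Suppose that one area is a very large outlier and another is a much smaller one. If both are assigned to the second component, the other areas are shrunk by a Fay-Herriot rule. If only the larger is, the smaller inflates $A_1$ and shrinkage stops. Locally, the marginal density is therefore a Fay-Herriot marginal plus a constant, and the constant can be made as large as we please. Minimaxity then forces that Fay-Herriot marginal itself to be superharmonic with respect to $W$. This is much stronger than the usual requirement on its square root.

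Call an estimator $\tilde\theta$ *equivariant* if $\tilde\theta(y+X\beta)=\tilde\theta(y)+X\beta$ for all $\beta$. The estimator $\hat\theta$ is equivariant. When $r=0$, every estimator is.

**Theorem 2.2.** *The estimator $\hat\theta$ has bounded risk. It is admissible among equivariant estimators if and only if $\alpha_1+\alpha_2\ge1$.*

## 3 Shrinkage in the presence of outliers

Lowering $\alpha_1$ moves prior mass toward $A_1=A_2$, so we should check that the minimax priors retain the robustness for which the model was designed. CDM gave a heuristic argument for this robustness. The following limit is of the type obtained by Angers and Berger (1991) and Datta and Lahiri (1995). Hamura et al. (2023) give related results for contamination models.

**Proposition 3.1.** *Let $T$ be a set of $k\ge1$ areas with $n-k>2-2\alpha_1$. Suppose that $X$ keeps full column rank whenever at most $2k$ rows are deleted. Let $y=y^0+\lambda\xi$, where $\xi_i\ne0$ exactly for $i\in T$. As $\lambda\to\infty$, we have $\hat\theta_i-y_i\to0$ for $i\in T$. The other coordinates converge to the HB Fay-Herriot estimator computed from the areas outside $T$, with prior $A^{-\alpha_1}\,dA\,d\beta$.*

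In particular, when $n\ge C_0(1+d)$, the choice
$$
\alpha_1=-d/2,\qquad \alpha_2=(d+3)/2
$$
is minimax, is admissible among equivariant estimators, and rejects $k<n-d-2$ outliers under the conditions of the proposition. For $d=0$, its limit is the standard HB Fay-Herriot estimator on the clean data. We do not know of an earlier HB estimator for which all three properties have been proved.

## 4 Performance relative to the Fay-Herriot estimator

A fixed mixture prior tolerates only bounded imbalance. The Fay-Herriot estimator tolerates imbalance proportional to the number of areas.

**Proposition 4.1.** *For $n\ge3$, the HB Fay-Herriot estimator with uniform prior on $(\beta,A)$ is minimax if*
$$
d\le\frac{\omega^2(n-2)}{2\rho(\omega+\rho)}.
$$

For example, take $r=0$ and $l_i=1$. Let half of the areas have $D_i=1$ and the other half $D_i=1.1$. Then $d\approx0.087m$, and the bound above is about $0.161(m-2)$. The Fay-Herriot estimator is therefore minimax for every even $m\ge6$. By Theorem 2.1(a), each fixed prior (2.1) fails to be minimax for all large $m$. At $m=1000$, minimaxity requires $\alpha_1<-43$.

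In the simulations of CDM, $r=2$ and the $D_i$ are divided equally among $0.5,1,\dots,5$. With $l_i=1$ this gives $d\ge0.615m-2$. Already at $m=100$, minimaxity requires $\alpha_1<-27$.

## 5 Discussion

The two exponents have separate roles. For large $n$, minimaxity is governed by $\alpha_1$, while admissibility is governed by $\alpha_1+\alpha_2$. When $d=0$, the results favor $\alpha_1=0$ and $1<\alpha_2<2$. When $d$ is large, minimaxity requires a strongly informative prior on $A_1/A_2$. Apart from the numerical bound in Theorem 2.1(b), the proofs apply unchanged to any beta prior on $p$.

We have not closed the gap between $-d/2$ and $-(1-6/n)d/2$, and our lower bounds on $n$ are not optimized. Theorem 2.1(a) concerns the sign of the risk difference. The excess that its proof finds is of order $\|\theta\|^{-2}$ along a ray, so it does not conflict with the good average performance reported by CDM.

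## References

1. Angers, J. F., and Berger, J. O. (1991). Robust hierarchical Bayes estimation of exchangeable means. *Canadian Journal of Statistics*, **19**, 39-56.
2. Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Annals of Statistics*, **4**, 33-50.
3. Berger, J. O., and Robert, C. (1990). Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface. *Annals of Statistics*, **18**, 617-651.
4. Berger, J. O., and Strawderman, W. E. (1996). Choice of hierarchical priors: admissibility in estimation of normal means. *Annals of Statistics*, **24**, 931-951.
5. Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
6. Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, **3**, 209-218.
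7. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, **42**, 855-903.
8. Chakraborty, A., Datta, G. S., and Mandal, A. (2015). A two-component normal mixture alternative to the Fay-Herriot model. arXiv:1510.04482.
9. Datta, G. S., and Lahiri, P. (1995). Robust hierarchical Bayes estimation of small area characteristics in the presence of covariates and outliers. *Journal of Multivariate Analysis*, **54**, 310-328.
10. Dey, D. K., and Berger, J. O. (1983). On truncation of shrinkage estimators in simultaneous estimation of normal means. *Journal of the American Statistical Association*, **78**, 865-869.
11. Fay, R. E., and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. *Journal of the American Statistical Association*, **74**, 269-277.
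12. Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Annals of Statistics*, **26**, 660-671.
13. George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics*, **14**, 188-205.
14. Hamura, Y., Irie, K., and Sugasawa, S. (2023). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
15. Matsuda, T., Komaki, F., and Strawderman, W. E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.
16. Morris, C. N., and Lysy, M. (2012). Shrinkage estimation in multilevel normal models. *Statistical Science*, **27**, 115-134.
17. Shinozaki, N. (1975). *A study of generalized inverse of matrix and estimation with quadratic loss*. Ph.D. thesis, Keio University.
18. Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135-1151.

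## Appendix

### The marginal density and the risk

The letters $c$ and $C$ denote positive constants that may change from line to line. Put $b=-\alpha_1$, $\alpha=\alpha_1+\alpha_2$ and $u=A_1/A_2$. The prior (2.1) becomes
$$
d\Pi=u^bA_2^{a-1}\,du\,dA_2,\qquad 0<u<1.
$$
It is homogeneous, so we may rescale the data to make $\min D_i=1$. We rescale the loss to make $\lambda_{\max}(W)=1$. Then $\omega I\preceq W\preceq I$ and $d=\operatorname{tr}(I-W)$.

Let $z=K^Ty$ and $\mu=K^T\theta$. Then $z\sim N(\mu,\Sigma_0)$, where $\Sigma_0=K^TDK$ satisfies $I\preceq\Sigma_0\preceq\rho I$. Let $f_i^T$ be the rows of $K$, so that $\sum_if_if_i^T=I$. Define
$$
Q=\sum_i\delta_if_if_i^T,\qquad \Lambda=A_1(I-Q)+A_2Q,\qquad \Sigma=\Sigma_0+\Lambda,\qquad h=\Sigma^{-1}z.
$$
Note that $A_1I\preceq\Lambda\preceq A_2I$.

Write $N=N(z;\Sigma)$ for the centered normal density. After integrating out $\beta$, the marginal density of $y$ is proportional to
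$$
M(z)=\sum_\delta P(\delta)\int N(z;\Sigma)\,d\Pi,
$$
where every $P(\delta)$ is positive. It is finite because $N\le(1+A_1)^{-n/2}$ and the marginal prior of $A_1$ is proportional to $A_1^{a-1}$. Let $E_z$ and $P_z$ refer to the posterior of $(A_1,A_2,\delta)$. Then
$$
\hat\theta=y+DKg,\qquad g=\nabla\log M=-E_zh.
$$

Write $\Delta_WF=\operatorname{tr}(W\nabla^2F)$. By the identity of Stein (1981), the risk of $\hat\theta$ minus that of $y$ is $E_\mu U(z)$, where
$$
U=\frac{4\Delta_W\sqrt M}{\sqrt M}=2L-g^TWg,\qquad L=E_z\{h^TWh-\operatorname{tr}(W\Sigma^{-1})\}.\tag{A.1}
$$
The bound $|h|\le|z|$ justifies the differentiations and the identity. It also gives $|U|\le2n+3|z|^2$.

### Proof of Theorem 2.1(a)

Assume $2b<(1-6/n)d$ and suppose that $\hat\theta$ is minimax. Since $d<n$, we have
$$
\nu:=n-4-2b>2.
$$

**Step 1: a necessary condition on the prior.** This is a tail argument in the spirit of Berger (1976). Put $\gamma=n/2-a$ and $R_u=uI+(1-u)Q$. Integrating over $A_2$ shows that the prior density of $\mu$ is $\pi=C\sum_\delta P(\delta)\pi_Q$, where
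$$
\pi_Q(\mu)=\int_0^1u^b|R_u|^{-1/2}(\mu^TR_u^{-1}\mu)^{-\gamma}\,du.
$$
Let $V=\ker Q$ have dimension $j$, let $P_V$ be the orthogonal projection onto $V$, and put $\sigma=|P_V\mu|$. Then
$$
\pi_Q(\mu)=\int_0^1u^{b-j/2}e(u)\{\sigma^2/u+q_u(\mu)\}^{-\gamma}\,du.\tag{A.2}
$$
Here $e$ is positive and continuous on $[0,1]$. The function $q_u$ is a positive definite quadratic form in $\mu-P_V\mu$, continuous in $u\in[0,1]$.

Let $\Omega$ be the open dense cone on which $P_V\mu\ne0$ for all the nonzero kernels $V$. We have $b>-1$ and $b-j/2+\gamma\ge\alpha_2-2>-1$. So (A.2) can be differentiated under the integral on $\Omega$, and $\pi$ is smooth there.

The density $\pi$ is homogeneous of degree $-2\gamma$, and $M(0)<\infty$. Hence
$$
\int_{|\mu|\le R}\pi=CR^{2a}.\tag{A.3}
$$
Homogeneity also gives $\lambda^{2\gamma}M(\lambda\,\cdot)=\pi*N(\cdot\,;\Sigma_0/\lambda^2)$. As $\lambda\to\infty$, this converges to $\pi$ together with its first two derivatives, uniformly on compact subsets of $\Omega$. Indeed, by (A.3), the part of $\pi$ outside a neighborhood of the compact set makes an exponentially small contribution.

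Using (A.1), the polynomial bound on $U$, and normal tail bounds, we obtain
$$
\lambda^2E_{\lambda\mu}U(z)\to\frac{4\Delta_W\sqrt\pi(\mu)}{\sqrt\pi(\mu)},\qquad\mu\in\Omega.
$$
Minimaxity therefore implies
$$
\Delta_W\sqrt\pi\le0\quad\text{on }\Omega.\tag{A.4}
$$

**Step 2: choosing two areas.** For a subspace $V$ of dimension $j$, let $W_V$ be the compression of $W$ to $V$. Put $d(V)=j-\operatorname{tr}W_V/\lambda_{\max}(W_V)$. We claim that, if $j\ge3$, there is an area $i$ for which $V'=V\cap f_i^\perp$ has dimension $j-1$ and
$$
d(V')\ge(1-3/j)\,d(V).\tag{A.5}
$$

This is trivial if $d(V)=0$. Otherwise let $Z=I-W_V/\lambda_{\max}(W_V)$ on $V$, and take a unit vector $v\in V$ with $Zv=0$. Choose $\eta=P_Vf_i/|P_Vf_i|$ with probability $|P_Vf_i|^2/j$. Then $E\eta\eta^T=P_V/j$. So for some $i$, the numbers
$$
\xi_1=j(\eta^Tv)^2,\qquad \xi_2=j\,\eta^TZ\eta/d(V)
$$
satisfy $\xi_1+\xi_2\le2$.

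The compression $Z'$ of $Z$ to $V'$ has trace $d(V)(1-\xi_2/j)$. Testing it on $v-(\eta^Tv)\eta$ shows that its least eigenvalue $\zeta\in[0,1)$ is at most $d(V)\xi_1\xi_2/\{j(j-\xi_1)\}$. Thus
$$
d(V')=\frac{\operatorname{tr}Z'-(j-1)\zeta}{1-\zeta}\ge d(V)\left[1-\frac{(2-\xi_1)\{j+(j-2)\xi_1\}}{j(j-\xi_1)}\right].
$$
The last fraction is at most $3/j$, because $(j-1)\xi_1-(j-2)\xi_1^2\le j$ on $[0,2]$. This proves (A.5).

Applying (A.5) twice gives subspaces $V_2\subset V_1$ of dimensions $n-2$ and $n-1$. Each is the kernel of some $Q$, and
$$
d(V_2)\ge\frac{(n-3)(n-4)}{n(n-1)}\,d\ge(1-6/n)d>2b.\tag{A.6}
$$

**Step 3: two outliers of different sizes.** Substituting $u=\sigma^2t$ in (A.2) gives two facts about a kernel $V$ of dimension $j\ge1$.

(i) If $2+2b<j<n$, then $\sigma^{j-2-2b}\pi_Q(\mu)$ has a finite positive limit as $\mu\in\Omega$ tends to a nonzero point of $V^\perp$. This follows by dominated convergence.

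(ii) If $j\le j'\le n$ and $j'>2+2b$, then $\pi_Q(\mu)\le C\sigma^{-(j'-2-2b)}$ for $1/2\le|\mu|\le2$. Here we use $u^{-j/2}\le u^{-j'/2}$ and $\mu^TR_u^{-1}\mu\ge\max(|\mu|^2,\sigma^2/u)$.

For $j=0$, the function $\pi_Q$ is bounded on this annulus.

Take unit vectors $\eta_1\in V_1^\perp$ and $\eta_2\in V_1\cap V_2^\perp$. Fix $\vartheta>0$ and put
$$
\mu=\eta_1+s'\eta_2+sw,\qquad (s')^{\nu+1}=s^\nu/\vartheta,
$$
with $w$ in a compact subset of $\Omega$. As $s\downarrow0$, both $s'$ and $s/s'$ tend to zero.

For a nonzero kernel $V$ and small $s$, we have $\sigma\ge c$ unless $V\subset V_1$. We have $\sigma\ge cs'$ unless $V\subset V_2$, and $\sigma\ge cs$ always. In particular, $\mu\in\Omega$. Facts (i) and (ii) now give the following.

| Kernel $V$ | $\pi_Q(\mu)$ |
|---|---|
| $V_1$ | $\sim C_Q(s')^{-\nu-1}=C_Q\vartheta s^{-\nu}$ |
| $V_2$ | $\sim C_Qs^{-\nu}\lvert P_{V_2}w\rvert^{-\nu}$ |
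| any other of dimension at least $n-1$ | $O(1)$ |
| any other of dimension $n-2$ | $O((s')^{-\nu})$ |
| dimension at most $n-3$ | $O(s^{1-\nu})$ |

Hence, locally uniformly in $w\in\Omega$,
$$
s^\nu\pi(\eta_1+s'\eta_2+sw)\to c_1\vartheta+\phi(w),\qquad \phi(w)=c_2|P_{V_2}w|^{-\nu},
$$
where $c_1,c_2>0$ do not depend on $\vartheta$.

Inequality (A.4) is preserved by translations and dilations. In the sense of distributions, it is also preserved by locally uniform limits. Thus $\Delta_W(c_1\vartheta+\phi)^{1/2}\le0$ on $\Omega$, that is,
$$
2\Delta_W\phi\le\frac{\nabla\phi^TW\nabla\phi}{c_1\vartheta+\phi}.
$$
Letting $\vartheta\to\infty$ gives $\Delta_W\phi\le0$. With $v=P_{V_2}w/|P_{V_2}w|$, this reads
$$
(\nu+2)\,v^TWv\le\operatorname{tr}W_{V_2}.
$$
These $v$ are dense in the unit sphere of $V_2$. So $n-2-2b\le n-2-d(V_2)$, which contradicts (A.6). $\square$

### Proof of Theorem 2.1(b) and (c)

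In both parts, $2b\ge d$. Since $U$ is continuous and $U(0)<0$, it suffices to prove $U\le0$ everywhere. Put
$$
n'=n-2a,\qquad q=E_z(z^Th),\qquad B=E_z\frac1{\rho+A_2}.
$$

**Step 1: the gradient term.** The matrix $\bar P=E_z\Sigma^{-1}$ satisfies $\bar P\succeq BI$. Hence
$$
g^TWg\ge\omega z^T\bar P^2z\ge\omega Bq.\tag{A.7}
$$
At fixed $u$, we have $2A_2\,\partial N/\partial A_2=\{h^T\Lambda h-\operatorname{tr}(\Lambda\Sigma^{-1})\}N$. Integrate this by parts against $A_2^{a-1}$. The boundary terms vanish because $0<a<n/2$. Substituting $\Lambda=\Sigma-\Sigma_0$ gives
$$
E_z\{h^T\Sigma_0h-\operatorname{tr}(\Sigma_0\Sigma^{-1})\}=q-n'.\tag{A.8}
$$
Thus $\rho E_z\operatorname{tr}\Sigma^{-1}\ge n'-q$. Since $|h|^2\le z^Th$, it follows that $L\le q-\omega(n'-q)/\rho$.

So either $L\le0$, in which case $U\le0$, or $q>\omega n'/(\omega+\rho)$. By (A.7), it is enough to show
$$
L\le\kappa n'B,\qquad\kappa=\frac{\omega^2}{2(\omega+\rho)}.\tag{A.9}
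$$

**Step 2: increasing both variances together.** Put
$$
H=|h|^2-\operatorname{tr}\Sigma^{-1}=2\Big(\frac{\partial}{\partial A_1}+\frac{\partial}{\partial A_2}\Big)\log N.
$$
Since $I-W\succeq0$ has trace $d$, we have $L\le E_z\{H+d/(1+A_1)\}$.

Fix $t>0$. Integrate by parts along each half-line on which $A_2-A_1$ is constant, $A_1>0$ and $A_2>t$. This adapts the one-variance argument of Berger and Robert (1990). The half-lines never cross the boundary $A_1=A_2$. The term at the finite endpoint is nonpositive, and the term at infinity vanishes. Therefore
$$
E_z(H;A_2>t)\le2E_z(\alpha_2/A_2-b/A_1;\,A_2>t).
$$
The term $b/A_1$ is integrable if $b>0$ and absent if $b=0$. Using $2b\ge d$ and $A_1<A_2$, we obtain
$$
L\le(2\alpha+d)\,E_z(A_2^{-1};A_2>t)+E_z(H+d;\,A_2\le t).\tag{A.10}
$$
If $2\alpha+d\le0$, let $t\downarrow0$. Since $|H|\le|z|^2+n$, this gives $L\le0$ and proves (c).

**Step 3: small variances.** Fix $0<\epsilon\le1$ and take $t=\epsilon^2/128$. We claim that
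$$
E_z(H;A_2\le t)\le\{2\epsilon n+C(\epsilon,a)\}\,P_z(A_2\le1).\tag{A.11}
$$
Let $G=|\Sigma_0^{-1}z|^2$, $S=\operatorname{tr}\Sigma_0^{-1}\le n$ and $N_0=N(z;\Sigma_0)$. We have $h=(I-\Sigma^{-1}\Lambda)\Sigma_0^{-1}z$. So on $\{A_2\le t\}$,
$$
H\le(1+t)^2G-S/(1+t).
$$
If $G\le(1+\epsilon)S$, this is at most $(\epsilon+7t)n\le2\epsilon n$, and (A.11) follows.

Suppose instead that $G>(1+\epsilon)S$. From $\Sigma_0+A_1I\preceq\Sigma\preceq\Sigma_0+A_2I$ and $\Sigma_0\succeq I$,
$$
\frac{GA_1}{1+A_1}-SA_2\le2\log\frac N{N_0}\le GA_2.
$$
Thus $N\le N_0e^{Gt/2}$ on $\{A_2\le t\}$.

Consider the region $\mathcal R=\{\epsilon/16\le A_2\le\epsilon/8,\ u\ge1-\epsilon/8\}$. There $A_1/(1+A_1)\ge(1-\epsilon/4)A_2$. Since $S\le(1-\epsilon/2)G$, we get $N\ge N_0e^{Gt}$ on $\mathcal R$. Because $b\ge0$,
$$
\frac{\Pi(A_2\le t)}{\Pi(\mathcal R)}\le\frac8{\epsilon(2^a-1)}.
$$
Consequently,
$$
E_z(H;A_2\le t)\le\frac{16\,Ge^{-Gt/2}}{\epsilon(2^a-1)}\,P_z(\mathcal R).
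$$
As $Ge^{-Gt/2}\le1/t$, this proves (A.11).

Now $P_z(A_2\le1)\le(\rho+1)B$ and $E_z(A_2^{-1};A_2>t)\le(1+\rho/t)B$. Take $\epsilon=\kappa/\{4(\rho+1)\}$. Since $\alpha<2$, (A.10) and (A.11) give
$$
L\le\{\kappa n/2+C(a,\rho,\omega)(1+d)\}B.
$$
This implies (A.9) when $n\ge C_0(1+d)$, for a suitable $C_0(a,\rho,\omega)$.

**Step 4: the balanced case.** Here $\Sigma_0=W=I$, and we take $\rho=\omega=1$. By (c), we may assume $0<\alpha<2$. Then $n'\ge156+12\log(1/a)>147$.

Identity (A.8) says that $L=q-n'$. Also $|g|^2\ge q^2/|z|^2$, so $U\le|z|^2-2n'$. We may therefore assume that $q>n'$ and that $|z|^2=2n'(1+x)$ with $x\ge0$. By (A.7), it suffices to prove $L\le n'B/2$.

Choose $t$ in (A.10) so that $t/(1+t)=4\alpha/n'$. Then $t<1/2$. The function
$$
\frac{n'}{2(1+A)}-\frac{2\alpha}A
$$
is nonnegative for $A\ge t$, and it is at least $n'/4-8\ge n'/8$ on $[1/2,1]$. Since $H\le|z|^2$, it is enough to prove
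$$
|z|^2P_z(A_2\le t)\le(n'/8)\,P_z(1/2\le A_2\le1).\tag{A.12}
$$

The posterior density of $A_2$ is proportional to $A^{a-1}\ell(A)$, where $\ell(A)$ is the prior mean of $N/N_0$ over $(u,\delta)$ at $A_2=A$. For $A\le t$,
$$
\ell(A)\le\exp\frac{|z|^2t}{2(1+t)}\le e^{8(1+x)}.
$$

For a lower bound, note that $E\delta_i=1/2$ and $Eu\ge1/2$. So the prior mean of $\Lambda$ is $\chi AI$ for some $\chi\in[3/4,1]$. We use Jensen's inequality, the bound $I-\Sigma^{-1}\succeq\Lambda/(1+A)$, and concavity of the log determinant. For $1/2\le A\le1$ they give
$$
\log\ell(A)\ge\frac{|z|^2\chi A}{2(1+A)}-\frac n2\log(1+\chi A)\ge0.09n'+\frac{n'x}4-\log4.
$$
To check the last step, note that $\chi A/(1+A)-\frac12\log(1+\chi A)$ increases in $\chi$. At $\chi=3/4$ it first increases and then decreases in $A$, and it exceeds $0.09$ at both endpoints.

Up to a common factor, the left side of (A.12) is at most $2n'e^{8+9x}/a$. Since $\int_{1/2}^1A^{a-1}dA\ge3/8$, the right side is at least $(3n'/256)e^{0.09n'+n'x/4}$. So (A.12) holds if $n'\ge36$ and $0.09n'\ge13.15+\log(1/a)$. Both follow from our bound on $n'$. $\square$

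### Proof of Theorem 2.2

**Bounded risk.** Add $t_1\in(1,2)$ to $A_1$ and $t_2\in(2,3)$ to $A_2$. The new covariance satisfies $\Sigma+I\preceq\Sigma'\preceq\Sigma+3I$, so
$$
N(z;\Sigma')\ge2^{-n}e^{|h|^2/4}N(z;\Sigma)\ge2^{-n}|\nabla N(z;\Sigma)|.
$$
Integrate over $(t_1,t_2)$ and the prior. The shifted variances have density
$$
\Pi\{(A_1'-2,A_1'-1)\times(A_2'-3,A_2'-2)\},
$$
which vanishes unless $1<A_1'<A_2'$. This density is at most $C(A_1')^{b}(A_2')^{-\alpha_2}$. For $A_2'\le4$ the bound follows from local finiteness of $\Pi$, and for $A_2'>4$ from the product form of (2.1). Hence $|\nabla M|\le CM$. So $g$ is bounded, and therefore so is the risk.

**Reduction to $z$.** We use the device of Shinozaki (1975). Suppose that $\tilde\theta$ dominates $\hat\theta$ under a positive definite loss matrix $\Gamma_1$. Expanding the risks shows that, for small $\epsilon>0$,
$$
\hat\theta+\epsilon\Gamma_2^{-1}\Gamma_1(\tilde\theta-\hat\theta)
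$$
dominates $\hat\theta$ under another such matrix $\Gamma_2$. This construction preserves equivariance, so we may take the loss matrix to be $D^{-1}$.

Let $\hat\beta$ be the weighted least squares estimator, which is independent of $z$. Every equivariant estimator has the form $X\{\hat\beta+\psi(z)\}+DK\Sigma_0^{-1}\tilde\mu(z)$. Its risk is
$$
r+E|D^{-1/2}X\psi|^2+E|\Sigma_0^{-1/2}(\tilde\mu-\mu)|^2.
$$
For $\hat\theta$, we have $\psi=0$ and $\tilde\mu=z+\Sigma_0g$, the generalized Bayes estimator under $\pi$. It remains to decide when this estimator of $\mu$ is admissible.

**Brown's criteria.** Consider a generalized Bayes estimator of an $n$-variate normal mean, with identity covariance, squared error loss and marginal $M$. Let a bar denote the average over the sphere of radius $R$. We use two results of Brown (1971); see also Matsuda et al. (2023).

- The estimator is admissible if $\nabla\log M$ is bounded and $\int_1^\infty R^{1-n}/\overline M(R)\,dR=\infty$.
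- It is inadmissible if $\int_1^\infty R^{1-n}\,\overline{(1/M)}(R)\,dR<\infty$.

The bounds below keep their form under the change of variable $z\mapsto\Sigma_0^{-1/2}z$.

By (A.3) and $M=\pi*N(\cdot\,;\Sigma_0)$, we have $\int_{|z|\le R}M\le CR^{2a}$ for $R\ge1$. The Cauchy-Schwarz inequality then gives
$$
\int_R^{2R}\frac{s^{1-n}}{\overline M(s)}\,ds\ge cR^{2-2a}.
$$
Summing over dyadic $R$ proves admissibility when $a\le1$.

For $|z|\ge1$, keep only the term of $M$ with all $\delta_i=1$ and $|z|^2\le A_2\le2|z|^2$. This gives $M(z)\ge c|z|^{2a-n}$. The second of Brown's integrals is then at most $C\int_1^\infty R^{1-2a}dR$, which is finite when $a>1$. $\square$

### Proof of Proposition 3.1

Write $z=z^0+\lambda\zeta$, where $\zeta=\sum_{i\in T}\xi_if_i$. By the assumption on $X$, any $2k$ or fewer of the $f_i$ are linearly independent. Hence $\zeta\ne0$. Moreover, if $\zeta$ lies in the range of $Q$, then $\operatorname{rank}Q\ge k$, with equality only when $\delta$ is the indicator of $T$.

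Let $V=\ker Q$ have dimension $j$. The matrix $\Sigma$ lies between constant multiples of $(1+A_1)P_V+(1+A_2)(I-P_V)$. Since $|h|^2\le z^T\Sigma^{-1}z$,
$$
N+|\nabla N|\le\frac{C}{(1+A_1)^{j/2}(1+A_2)^{(n-j)/2}}\exp\Big\{-\frac{c|P_Vz|^2}{1+A_1}-\frac{c|z|^2}{1+A_2}\Big\}.
$$
The region $A_2\le1$ contributes $O(e^{-c\lambda^2})$ to $M$ and $\nabla M$. Elsewhere put $A_2=\lambda^2\tau$. For large $\lambda$,
$$
\lambda^k(N+|\nabla N|)\le C(1+A_1)^{-(n-k)/2}e^{-c/\tau}.\tag{A.13}
$$
If $P_V\zeta=0$, this follows from $n-j\ge k$ and $A_1<A_2$. If $P_V\zeta\ne0$, it follows from the boundedness of $x^{k/2}e^{-cx}$, applied at $x=\lambda^2/(1+A_1)$.

The right side of (A.13) is integrable against $A_1^b\tau^{-\alpha_2}\,dA_1\,d\tau$, because $n-k>2+2b$ and $\alpha_2>1$. The left side tends to zero pointwise unless $\delta$ is the indicator of $T$.

For that $\delta$, let the columns of $J$ be an orthonormal basis of $V$, and put $\Sigma_T=J^T\Sigma_0J+A_1I$. Block inversion gives
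$$
\lambda^kN\to\psi(\tau)\,N(J^Tz^0;\Sigma_T),\qquad h\to J\Sigma_T^{-1}J^Tz^0,
$$
where $\psi(\tau)>0$ does not depend on $A_1$. By dominated convergence,
$$
\hat\theta-y\to-DKJ\,\frac{\int_0^\infty\Sigma_T^{-1}J^Tz^0\,N(J^Tz^0;\Sigma_T)A_1^b\,dA_1}{\int_0^\infty N(J^Tz^0;\Sigma_T)A_1^b\,dA_1}.
$$
The columns of $KJ$ form an orthonormal basis of $\{v:X^Tv=0,\ v_i=0\text{ for }i\in T\}$. So the limit vanishes on $T$, and outside $T$ it is the Fay-Herriot adjustment for the reduced data. $\square$

### Proof of Proposition 4.1

Identity (A.1) and Step 1 of the proof of Theorem 2.1(b) apply with $A_1=A_2=A$ and $a=1$. Under the uniform prior,
$$
E_zH=\frac2M\int_0^\infty\frac{\partial N}{\partial A}\,dA=-\frac{2N_0}M<0.
$$
Hence $L\le d\,E_z(1+A)^{-1}\le d\rho B$. Thus (A.9) holds if $d\rho\le\kappa(n-2)$, which is the stated condition. $\square$
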